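# Anomaly Search over Composite Hypotheses on a Tree: The Sharp Bayes Risk in Both Search Size and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** One anomalous process is to be found among $M$ processes, using noisy aggregated samples that conform to a binary tree. Each sample costs $c$, and the anomalous distributions have unknown parameters. Wolff, Gafni, Revach, Shlezinger and Cohen bounded the Bayes risk by an unspecified multiple of $c\log M$ plus the cost of testing the anomalous leaf. We determine both terms sharply. Uniformly in $M$ and $c\le c_0/\log_2M$, the minimal risk is $c\,[A+\bar T\log(1/c)]$ plus a lower-order remainder, which is bounded independently of $M$ and is $O(c)$ for known distributions. The coefficient $\bar T$ is explicit and can be smaller than the one previously stated to be optimal. The search cost $A$ does not depend on $c$, and equals $\gamma\log_2M+O(1)$ when all levels follow the same model. A random walk that plans $n$ levels ahead attains $A$ within a factor $1+O((\log n)/n)$. For binary symmetric noise, we show that no hierarchical search attains the channel capacity.

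## I. Introduction

Many monitoring systems can observe their data at several resolutions. A router can count the packets that share an address prefix, and an antenna array can widen or narrow its beam. Coarse measurements let a decision-maker locate an anomaly among $M$ processes with a number of samples that is only logarithmic in $M$. Choosing the measurements is a problem in the sequential design of experiments, which goes back to Chernoff [2].

For known distributions, Wang, Cohen and Zhao [3] proposed the Information-Directed Random Walk (IRW). Wolff et al. [1] allowed the anomalous parameter on each level to be an unknown element of a finite set. Their main theorem bounds the risk of their Hierarchical Dynamic Search (HDS) by
$$
cB\log_2M+\frac{c}{D_0^+}\log\frac{\log_2M}{c}+O(c). \tag{1}
$$
Here $B$ is an unspecified constant, and $D_0^+$ is the Kullback–Leibler (KL) divergence of the anomalous leaf from a normal leaf. The first term is optimal only in order. For binary symmetric noise, Chiu and Javidi [4] obtained a better constant, but without a matching converse.

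In this work we replace both terms of (1) by their optimal values, and prove a matching lower bound. Our policy, Call-and-Certify Search (CCS), has a risk whose ratio to the minimum tends to one, whichever term dominates.

The main difficulty is the dependence on $M$. We show that a noiseless answer about any one node is worth only a bounded number of noisy samples, regardless of the depth of the tree and of the current posterior. It follows that the optimal search cost is additive over groups of levels, up to a constant per group. For binary symmetric noise, the resulting search rate is strictly below capacity. A gap to capacity, which [4, Remark 6] attributes to the analysis, is therefore unavoidable.

Section II gives the model and reviews related work. Section III presents CCS and its guarantees. Section IV evaluates two examples, and Section V concludes. The proofs are in the appendices.

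## II. System Model and Preliminaries

### A. Problem Formulation

**Anomaly Detection:** The $M=2^L\ge2$ processes are the leaves of a complete binary tree. The leaves are on level $0$ and the root is on level $L$. One leaf $m$, the target, is anomalous. We identify a node $v$ with the set of leaves below it, and call $X_v=\mathbf 1\{m\in v\}$ its *status*.

**Hierarchical Sampling:** A sample from a node $v$ on level $\ell<L$ has a known density $f_\ell$ if $X_v=0$, and density $g_{\ell,\theta_\ell}$ if $X_v=1$. The unknown parameter $\theta_\ell$ lies in a known finite set $\Theta_\ell$ of distinct distributions. Samples are independent given $m$ and $\theta=(\theta_0,\dots,\theta_{L-1})$. The root is always anomalous and is not sampled. Write
$$
D_\ell^+(\vartheta)=D(g_{\ell,\vartheta}\|f_\ell),\qquad D_\ell^-(\vartheta)=D(f_\ell\|g_{\ell,\vartheta}),\qquad D_\ell^-=\min_{\vartheta\in\Theta_\ell}D^-_\ell(\vartheta).
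$$
We fix a model for every level $\ell\ge0$, and assume the following for some constants $\Delta>0$, $G$ and $N$.

- *AS1:* $D_\ell^+(\vartheta)\ge\Delta$ and $D_\ell^-(\vartheta)\ge\Delta$ for all $\ell$ and $\vartheta$.
- *AS2:* The second moment of $\log(g_{\ell,\vartheta}/f_\ell)$ is at most $G^2$ under both densities.
- *AS3:* Under the prior, $m,\theta_0,\theta_1,\dots$ are independent, $m$ is uniform, and each element of $\Theta_\ell$ has mass at least $1/N$.

AS1 and finiteness are the hypotheses of [1, Thm. 1]. AS2 is a uniform version of a moment condition used in its proof. AS3 supplies the prior for the converse. We also give a guarantee for each fixed $(m,\theta)$.

Throughout, $C$ denotes a constant that depends only on the fixed model and may change between occurrences. In particular, it does not depend on $M$ or $c$.

**Aim:** A policy $\pi$ samples nodes adaptively, stops after $\tau$ samples, and declares a leaf. Its Bayes risk is
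$$
\mathcal R(\pi)=P_{\rm Err}(\pi)+c\,\mathbb E[\tau].
$$
Let $\mathcal R^*$ be the infimum over all policies, and let $\mathcal R_{m,\theta}(\pi)$ be the risk conditional on $(m,\theta)$. We put $b=\log(1/c)$ and assume $b\ge e$.

### B. Related Literature

Hierarchical search under unknown models was also studied in [5], [6], with guarantees on the order in $M$. Composite anomaly identification without a hierarchy is treated in [7], [8]. For fixed $M$, the optimal coefficient of $\log(1/c)$ is the value of Chernoff's max–min problem [2]. We evaluate it in closed form for the tree, and attain it uniformly in $M$.

When the queries can bisect the posterior, the coefficient of $\log M$ is governed by a channel capacity [9], [10]. Subtree queries cannot always do so. The hierarchical posterior matching scheme of [4] guarantees the mutual information of a Bernoulli$(1/3)$ input instead.

Two ideas in our design are borrowed. Separating search from confirmation is familiar from feedback coding [9], [11] and from bandit identification [12]. The backtracking walk in Section III-C follows [13], [3], [1].

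## III. Call-and-Certify Search

### A. Algorithm Design

**Rationale:** CCS has a *searcher*, which proposes leaves, and one *verifier* for each leaf, which examines the proposal. The searcher does not depend on $c$. A verifier uses only a bounded number of nodes near its leaf.

**Searcher:** For $i\le j$ and $\lambda\in\{1,\frac12\}$, the *calling game* $\mathcal G_\lambda(i,j)$ is played on a tree whose root is on level $j$ and whose leaves are on level $i$. The observations and the prior are as in Section II. An action either samples a node or *calls* a leaf. A call to the target succeeds with probability $\lambda$, independently of everything else. All other calls fail. The game ends at the first success.

Let $\sigma$ be the number of actions and $\nu$ the number of calls. Define
$$
A_\lambda(i,j)=\min\mathbb E[\sigma],\qquad A_L=A_1(0,L).
$$
The searcher of CCS is an optimal stationary policy for $\mathcal G_{1/2}(0,L)$.

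**Certificates:** Let $u=u_0,u_1,\dots,u_L$ be the path from a leaf $u$ to the root. Put
$$
w_\ell=\min_{0\le k\le\ell}\frac{2^{\ell-k}}{D_k^-},
$$
and let $k(\ell)$ attain this minimum. The *certificate of height $j$* consists of the following claims, at most $2^j$ in all:

- Node $u_j$ is anomalous. This claim is omitted when $j=L$.
- For each $\ell<j$, every level-$k(\ell)$ node in the subtree of the sibling of $u_\ell$ is normal.

All the claims are true if and only if $u=m$. The cost per nat of the cheapest certificate is
$$
T(\theta)=\min_{0\le j\le L}\Big\{\sum_{\ell<j}w_\ell+\frac{\mathbf 1\{j<L\}}{D_j^+(\theta_j)}\Big\},\qquad \bar T=\mathbb E[T(\theta)]. \tag{2}
$$
Let $j(\theta)$ be the smallest minimizer, and let $J=\min\{L,\lceil G/\Delta\rceil\}$. All divergences lie in $[\Delta,G]$, so $w_\ell\ge1/G$ and
$$
1/G\le T(\theta)\le 1/D_0^+(\theta_0)\le1/\Delta .
$$
Hence $j(\theta)\le J$, both $j(\theta)$ and $T(\theta)$ depend only on $\theta_0,\dots,\theta_{J-1}$, and replacing $L$ by $J$ in (2) does not change $T$.

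**Verifier:** At the first call to $u$, its verifier selects a certificate. If $j(\theta)$ is the same for all $\theta$, it uses that height. Otherwise it draws $\lceil C\log b\rceil$ samples from each of $u_0,\dots,u_{J-1}$, computes the maximum likelihood estimate $\hat\theta$, and uses height $j(\hat\theta)$.

For a claim about a node $v$ on level $\ell$, the verifier then maintains, from fresh samples, the statistic
$$
S_v(n)=\begin{cases}\displaystyle\log\Big(\frac1{|\Theta_\ell|}\sum_{\vartheta}\prod_{t\le n}\frac{g_{\ell,\vartheta}(y_t)}{f_\ell(y_t)}\Big),&v\text{ claimed anomalous},\\[2ex]\displaystyle\min_\vartheta\sum_{t\le n}\log\frac{f_\ell(y_t)}{g_{\ell,\vartheta}(y_t)},&v\text{ claimed normal}.\end{cases}
$$
A claim is *settled* once its statistic reaches $b$. The statistics are kept between calls. The searcher and the different verifiers do not share samples. Set $a=\log(2^{J+1}N)$.

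> **Algorithm 1: CCS**
> 1. Run the searcher until it calls a leaf $u$. Suppose this is the $i$th call to $u$.
> 2. If all claims of the verifier of $u$ are settled, declare $u$ and stop.
> 3. If an unsettled claim has $S_v\le-ia$, tell the searcher that the call failed and go to 1.
> 4. Draw one sample for each unsettled claim and go to 2.

### B. Performance Analysis

Call the model *tie-free* if, for every $\ell<J$, a single parameter attains $D^-_\ell$. Define
$$
r(c)=\begin{cases}1,&\text{if }j(\theta)\equiv0,\text{ or if the model is tie-free and }j(\theta)\text{ is constant},\\ \log\log(1/c),&\text{in the remaining tie-free cases},\\ \sqrt{\log(1/c)},&\text{otherwise}.\end{cases}
$$
In particular, $r(c)=1$ when the distributions are known.

**Theorem 1.** *Under AS1–AS3 there are constants $C,c_0>0$ such that, for all $M$ and all $c\le c_0/\log_2M$,*
$$
c\Big[A_L+\bar T\log\frac1c-C\Big]\le\mathcal R^*\le\mathcal R(\pi_{\rm CCS})\le c\Big[A_L+\bar T\log\frac1c+Cr(c)\Big]. \tag{3}
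$$
*Moreover, $L/2\le A_L\le CL$. If all levels have the same model and prior, then there is a constant $\gamma$ such that, for every $M$,*
$$
\gamma\log_2M-C\le A_L\le\gamma\log_2M+1. \tag{4}
$$

*Proof:* Appendices A and B contain the full argument, which has three parts.

First, an optimal searcher must make progress in every window of bounded length. Its observations therefore differ noticeably from those it would see if the target were outside the region it is searching. This shows that the exact status of a node with posterior mass $p$ is worth $O(\sqrt{p(1-p)})$ samples. Consequently, an optimal searcher makes $O(1)$ calls on average, and the value of the game is additive up to a constant.

Second, the verifier of the target uses $T(\theta)b+O(r(c))$ samples on average. Each wrong call adds only $O(r(c))$ samples and at most $c$ to the error probability.

Third, the samples of an arbitrary policy can be split into those below the level-$J$ ancestor of the target and all the others. The former must pay for a certificate, and the latter must pay for the calling game. ∎

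Some restriction on $c\log_2M$ is necessary in (3), since guessing without sampling has risk below one. Decreasing $c_0$ if needed, the left side of (3) is at least $c[L/2+b/(2G)]$. As $\mathcal R^*$ is nondecreasing in $c$, we have $c_0/2\le\mathcal R^*\le1$ outside the stated range. Inside it we obtain the following.

**Corollary 1.** *For $c\le c_0/\log_2M$,*
$$
\frac{\mathcal R(\pi_{\rm CCS})}{\mathcal R^*}\le1+\frac{C\,r(c)}{\log(M/c)} .
$$

The constant $\gamma$ is not, in general, the reciprocal of a capacity. Let $h_2$ denote binary entropy in bits.

**Corollary 2.** *Suppose that every sample is the status of its node, flipped with a known probability $p\in(0,\frac12)$. Every sequence of policies with $P_{\rm Err}\to0$ as $M\to\infty$ satisfies*
$$
\liminf_{M\to\infty}\frac{\mathbb E[\tau]}{\log_2M}\ge\gamma>\frac1{1-h_2(p)} .
$$

*Proof:* See Appendix C. ∎

### C. Search with Bounded Lookahead

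The optimal searcher solves a dynamic program on the whole tree. We now replace it by a walk that needs optimal policies only for games with at most $n$ levels, where $2\le n\le L$.

**Algorithm Design:** Divide the levels into $k=\lceil L/n\rceil$ consecutive blocks of at most $n$ levels. The nodes on block boundaries, including the root and the leaves, are *stations*. Let $t_n=\lceil C_1n\rceil$ for a sufficiently large constant $C_1$.

To *test* a node, draw $O(\log n)$ samples and declare it anomalous if some $g_{\ell,\vartheta}$ has larger likelihood than $f_\ell$. The sample size is chosen so that the error probability is at most $1/(20n(t_n+1))$.

> **Algorithm 2: A visit to station $v$** (the first visit is to the root)
> 1. Unless $v$ is the root, test it. If it tests normal, move to the station above and end the visit.
> 2. If $v$ is a leaf, call it and stay at $v$.
> 3. Otherwise, run the optimal $\lambda=1$ policy for the block below $v$ afresh, for at most $t_n$ actions, replacing its calls by tests. Move to the first node that tests anomalous. If there is none, stay at $v$.

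Let $\pi_n$ be Algorithm 1 with this searcher.

**Performance Analysis:**

**Theorem 2.** *Under AS1–AS3, with $C$ independent of $n$,*
$$
\mathcal R(\pi_n)\le c\Big[\Big(1+\frac{C\log n}{n}\Big)A_L+\bar T\log\frac1c+Cr(c)\Big]. \tag{5}
$$
*Moreover, for every $m$ and $\theta$,*
$$
\mathcal R_{m,\theta}(\pi_n)\le c\Big[C\log n\cdot\log_2M+T(\theta)\log\frac1c+Cr(c)\Big]. \tag{6}
$$

*Proof:* See Appendix D. ∎

### D. Discussion

For fixed $n$, bound (6) holds for each parameter value, as (1) does, and its coefficient $T(\theta)$ never exceeds $1/D_0^+(\theta_0)$. The two coefficients agree when $L\ge G/\Delta$ and $D_\ell^+(\theta_\ell)\le D_0^+(\theta_0)$ for all $\ell$. AS1 alone does not imply that they agree, so the asymptotic optimality asserted in [1] needs an additional condition.

We do not have a closed form for $\gamma$. By (4), a game with $n$ levels determines it to within $O(1/n)$. When $r(c)$ is unbounded, we do not claim that the remainder in (3) has the best possible order. The results concern a single target, and the converse uses the independence of the parameters across levels.

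## IV. Numerical Evaluations

The following values are computed from formulas, not from simulations.

**Scenario 1: Exponential Distributions.** On every level, let the normal rate be $1$ and let the anomalous rate lie in $\{10^2,10^6\}$. Then $D^-\approx94.39$, $D^+(10^2)\approx3.615$ and $D^+(10^6)\approx12.82$. Suppose that $\theta_0=10^2$ and $\theta_1=10^6$. The coefficient of $c\log(1/c)$ in (1) exceeds $0.276$. For every $M\ge4$, the certificate of height one gives $T(\theta)<0.089$, which is more than three times smaller.

**Scenario 2: Binary Symmetric Noise.** Let $p=0.01$. Corollary 2 gives $\gamma>1.087$. By [4, Thm. 2], vanishing error is attainable with $(1+o(1))\log_2M/I(1/3)$ samples, where $I(1/3)\approx0.8408$ bits is the mutual information for a Bernoulli$(1/3)$ input. Corollary 2 then also gives $\gamma<1.19$. The HDS policy analyzed in [1] samples both children on every level, so it uses at least $2\log_2M$ samples.

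## V. Conclusions

The minimal Bayes risk of hierarchical anomaly search separates into a search cost and a certification cost, with a remainder that is uniform in the number of processes. The search cost is nearly additive over levels and can be approached with bounded lookahead. The certification cost is that of the cheapest set of nodes that separates the target from all other leaves.

## Appendix A: The Calling Game

Let $\operatorname{Aff}(P,Q)=\int\sqrt{dP\,dQ}$, and recall that $\operatorname{Aff}\le\sqrt{1-\operatorname{TV}^2}$. By AS1, AS2 and Chebyshev's inequality, the sign of the log-likelihood ratio of $\lceil8G^2/\Delta^2\rceil$ samples separates $f_\ell$ from $g_{\ell,\vartheta}$ with both errors at most $1/8$. Affinity is multiplicative over independent samples, so $\operatorname{Aff}(f_\ell,g_{\ell,\vartheta})\le\beta$ for some $\beta=\beta(\Delta,G)<1$.

Let $W(n)$ be the log-likelihood ratio of $n$ samples in favor of the true member of such a pair. The inequalities of Markov and Ville give
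$$
\mathbb P(W(n)\le x)\le e^{x/2}\beta^n,\qquad \mathbb P\big(\inf_nW(n)\le-x\big)\le e^{-x}. \tag{7}
$$

**Step 1: States and exact queries.**

Fix a game. A *state* $s=(\mu,\rho)$ consists of a law $\mu$ for the target and a law $\rho_v$ on the parameter set of each non-root node $v$. Given the target, the parameters of the nodes containing it are independent with laws $\rho_v$.

The prior is a state, because only one node per level is anomalous. A sample from $v$ updates only $\mu$ and $\rho_v$. Failed calls and conditioning on statuses update only $\mu$.

Let $V(s)$ be the minimal expected number of actions from $s$. It is bounded for a fixed game, since the leaves can be called cyclically. It is concave in $\mu$, as an infimum of linear functions. For a Markov decision problem with nonnegative costs and finitely many actions, the value satisfies Bellman's equation, and a stationary policy attaining the minimum in that equation is optimal among all randomized policies [14, Ch. 9]. Fix such a policy.

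We will use the following observation repeatedly.

(∗) *If $X_v$ is constant under $\mu$, then $V(\mu,\rho)$ does not depend on $\rho_v$, and the optimal policy never samples $v$.*

Indeed, the samples from $v$ are then independent of the target and of the other nodes, so a policy can simulate them at no cost. Likewise, the optimal policy never calls a leaf of mass zero.

An *exact query* reveals one status $X_v$. Define its value and the largest such value by
$$
\Gamma(s,v)=V(s)-\mathbb E\,V(s\mid X_v),\qquad\kappa=\max\Big\{1,\sup_{s,v}\Gamma(s,v)\Big\}<\infty .
$$
At this point $\kappa$ may depend on the game. Suppose a randomized procedure makes a bounded number $Q$ of adaptive exact queries, and let $\omega$ consist of its randomness and the answers. Telescoping gives
$$
V(s)-\mathbb E\,V(s\mid\omega)\le\kappa\,\mathbb E[Q]. \tag{8}
$$

**Lemma 1.** *The statuses of any $t$ nodes can be determined with at most $1+\log_{3/2}t$ exact queries.*

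*Proof:* Suppose $k$ of the nodes are undetermined. Query a lowest node $v$ whose subtree contains at least $k/3$ of them. If $X_v=0$, every node in that subtree is determined. If $X_v=1$, only strict descendants of $v$ can remain undetermined, and fewer than $2k/3$ of the $k$ nodes are among them. In both cases at most $2k/3$ remain. ∎

**Step 2: An optimal searcher collects evidence in every window.**

A *record* is a list of actions and their outcomes. It ends early if a call succeeds. Given a fixed binary vector $x=(x_v)$, produce an *artificial record* by feeding the optimal policy the following outcomes:

- A sample from $v$ has density $f_\ell$ if $x_v=0$.
- It has the current predictive density $\sum_\vartheta\rho_v(\vartheta)g_{\ell,\vartheta}$ if $x_v=1$.
- Every call fails.

If a call that was certain to succeed fails, we let the policy repeat it forever. Put
$$
t_0=\lceil100\kappa^2\rceil,\qquad\eta=\frac1{128\kappa^2t_0^2}.
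$$

**Lemma 2.** *From any state $s$, let $P$ and $P^x$ be the laws of the true and the artificial record of the first $t_0$ actions. For every $x$, $\operatorname{Aff}(P,P^x)\le1-\eta$.*

*Proof:* Given the past record and the target, the outcome of an action at $v$ has one of two known laws, $K_0$ or $K_1$, according to $X_v$. Its artificial law $K^x$ is one of these two.

We generate a true record $R$ using exact queries only. First draw a complete artificial record, and find the statuses of all its nodes by Lemma 1. Then generate the true outcomes one by one, coupling $K_{X_v}$ maximally with the artificial outcome. After the first disagreement, complete $R$ using one exact query per action.

The pair $(m,R)$ has the same law as in the game. If $E$ is the event of a disagreement, then
$$
\mathbb E[Q]\le1+\log_{3/2}t_0+t_0\mathbb P(E).
$$

Let $V_R$ be the value of the state after $R$, with $V_R=0$ if the game has ended. The transcript $\omega$ determines $R$ and the statuses of all nodes in $R$. If the game has not ended, concavity and (∗) therefore give $V_R\ge\mathbb E[V(s\mid\omega)\mid R]$. If it has ended, then $\omega$ determines the target, and $V(s\mid\omega)=1/\lambda\le2$.

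Outside $E$, the game lasts at least $t_0$ actions. Bellman's equation and (8) now give
$$
t_0\big(1-\mathbb P(E)\big)\le\mathbb E\min(\sigma,t_0)=V(s)-\mathbb E V_R\le2+\kappa(1+\log_{3/2}t_0)+\kappa t_0\mathbb P(E).
$$
Since $t_0\ge100$, we have $1+\log_{3/2}t_0\le2\sqrt{t_0}$. Also $\kappa\le\sqrt{t_0}/10$. The first two terms on the right thus sum to at most $t_0/2$, and so $\mathbb P(E)\ge1/(4\kappa)$.

Let $\bar K$ be the law of the next true outcome given only the past record. It is a mixture of $K_0$ and $K_1$. Since $K^x$ is one of these two laws,
$$
\mathbb E\big[\operatorname{TV}(K_{X_v},K^x)\mid\text{past record}\big]=\operatorname{TV}(\bar K,K^x).
$$
Hence the first disagreement occurs at action $t$ with probability at most $\mathbb E_P[\mathbf 1\{\sigma\ge t\}\operatorname{TV}(\bar K,K^x)]$. By the triangle inequality, this is at most the sum of the total variation distances between the true and artificial records of lengths $t-1$ and $t$. That sum is at most $2\operatorname{TV}(P,P^x)$.

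Summing over $t$ gives $\operatorname{TV}(P,P^x)\ge1/(8\kappa t_0)$, which proves the lemma. ∎

**Step 3: An exact query has bounded value.**

**Lemma 3.** *In every game, $\kappa\le C$. Moreover, for every state and node, with $p=\mu(v)$,*
$$
\Gamma(s,v)\le C\sqrt{p(1-p)} .
$$

*Proof:* Assume $0<p<1$, since otherwise $\Gamma(s,v)=0$. For $i=0,1$, let $\pi^i$ be the optimal policy started from $(s\mid X_v=i)$ and shown only its own record.

By (∗), $\pi^1$ samples only strict descendants of $v$ and calls only leaves in $v$. The policy $\pi^0$ acts only outside the subtree of $v$. Given $X_v$, the two records are independent. If $X_v=i$, the record of $\pi^i$ has its true law. If $X_v\ne i$, it has an artificial law: with $x\equiv0$ for $\pi^1$, and with $x$ the indicator of the strict ancestors of $v$ for $\pi^0$.

Play from $s$ in windows of $t_0$ actions. Give each window to the policy whose hypothesis about $X_v$ is currently more probable. Let $p_k$ be the posterior probability of $X_v=1$ after $k$ windows, and let $\Phi_k=\sqrt{p_k(1-p_k)}$. Once the game ends, $\Phi_k=0$.

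By Bayes' rule, $\mathbb E[\Phi_{k+1}\mid\text{past}]$ equals $\Phi_k$ times the affinity between the two conditional laws of the next window. By Lemma 2, it is at most $(1-\eta)\Phi_k$. Window $k+1$ goes to the wrong policy with probability $\mathbb E\min(p_k,1-p_k)\le\mathbb E\Phi_k$. The correct policy uses $\mathbb E V(s\mid X_v)$ actions on average. Therefore
$$
\Gamma(s,v)\le\frac{t_0}{\eta}\sqrt{p(1-p)}\le C\kappa^8\sqrt{p(1-p)}. \tag{9}
$$

It remains to bound $\kappa$. Precede the above strategy by $k$ samples from $v$. By (∗), these samples do not change the two conditional values $V(s\mid X_v=i)$. They multiply the expectation of $\sqrt{p(1-p)}$ by
$$
\operatorname{Aff}\Big(f_\ell^{\otimes k},\sum_\vartheta\rho_v(\vartheta)g_{\ell,\vartheta}^{\otimes k}\Big)\le N\beta^k .
$$
Thus $\Gamma(s,v)\le k+C\kappa^8N\beta^k$ for every $k$. Choosing $k$ of order $1+\log\kappa$ and taking the supremum gives $\kappa\le C(1+\log\kappa)$. Since $\kappa$ is finite, it is bounded by a constant that depends only on $N$ and $\beta$. Substituting this in (9) completes the proof. ∎

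In particular, $t_0$ and $1/\eta$ are bounded uniformly over all games.

**Step 4: Calls, tails and additivity.**

**Lemma 4.**

*(a) In every game, the optimal policy satisfies $\mathbb E[\nu]\le C$.*

*(b) In a game with $n\ge1$ levels and $\lambda=1$, it satisfies $\mathbb P_{m,\theta}(\sigma>t)\le e^{Cn-t/C}$ for all $m,\theta,t$.*

*(c) For $i\le j\le k$,*
$$
A_\lambda(i,k)\le A_\lambda(i,j)+A_1(j,k)+C, \tag{10}
$$
$$
A_1(i,k)\ge A_1(i,j)+A_1(j,k)-1. \tag{11}
$$

*Proof:* (a) Suppose the optimal policy calls a leaf $u$ of mass $p<1$. Let $V^0$ and $V^1=1/\lambda$ be the values conditional on $X_u=0$ and $X_u=1$. Bellman's equation and concavity give
$$
V(s)\ge1+(1-p)V^0+p(1-\lambda)V^1 .
$$
Thus $\Gamma(s,u)\ge1-p$, and Lemma 3 forces $p\ge1/(1+C^2)$. Every call therefore succeeds with conditional probability bounded away from zero.

(b) Let $x$ be the status vector of $m$, and consider records of length $kt_0$. Applying Lemma 2 to successive windows gives $\operatorname{Aff}(P,P^x)\le(1-\eta)^k$.

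Let $P_m$ be the law of the record given $m$ alone. On records without a success, $dP_m\le dP^x$ and $dP_m\le2^ndP$. Hence $dP_m\le2^{n/2}\sqrt{dP\,dP^x}$ on those records. By AS3, $\mathbb P_{m,\theta}\le N^nP_m$. It follows that
$$
\mathbb P_{m,\theta}(\sigma>kt_0)\le N^n2^{n/2}(1-\eta)^k .
$$

(c) Start from the prior of $\mathcal G_\lambda(i,k)$. Run the optimal policy of $\mathcal G_1(j,k)$, answering its calls by exact queries. Each sample decreases the value of the larger game by at most $1$ in expectation, by Bellman's equation. Each query decreases it by at most $\kappa$.

At the end, the level-$j$ ancestor of the target is known, and the law below it is still the prior. By (∗), the value is then $A_\lambda(i,j)$. Optional stopping and (a) give (10).

For (11), take an optimal policy for $\mathcal G_1(i,k)$. Say that an action is *inside* a level-$j$ node $u$ if it samples a strict descendant of $u$ or calls a leaf in $u$. Let $\sigma_{\rm in}$ count the actions inside the level-$j$ ancestor of the target, and let $\sigma_{\rm out}$ count the rest.

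To play $\mathcal G_1(j,k)$, replace each action inside a node $u$ by a call to $u$. If the call fails, supply the policy with a simulated normal sample or a failed call. This shows that $\mathbb E\sigma_{\rm out}+1\ge A_1(j,k)$.

To play $\mathcal G_1(i,j)$, place the given tree under a uniformly chosen level-$j$ node, draw the upper parameters from the prior, and simulate all outside actions. This shows that $\mathbb E\sigma_{\rm in}\ge A_1(i,j)$. Adding the two bounds gives (11). ∎

## Appendix B: Proof of Theorem 1

**Step 1: Bound the cost and the error of a verifier.**

**Lemma 5.** *Fix $(m,\theta)$.*

*(a) The verifier of $m$ declares $m$ at a call whose index $I$ satisfies $\mathbb P(I>i)\le2^{-i}$. In total, it uses at most $T(\theta)b+Cr(c)$ samples on average.*

*(b) The verifier of a leaf $u\ne m$ ever declares $u$ with probability at most $c$. In its first $i$ calls, it uses at most $Ci\,r(c)$ samples on average.*

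*Proof:* A random walk with increments $\xi$ of positive mean overshoots a level by at most $\mathbb E\xi^2/\mathbb E\xi$ on average [15]. By Wald's identity, each log-likelihood ratio with drift $D$ reaches a level $x\ge0$ in expected time at most $x/D+C$.

*True claims.* For a true anomalous claim, $S_v\ge W-\log N$, where $W$ has drift $D^+_\ell(\theta_\ell)$. The claim is therefore settled in expected time at most $b/D_\ell^+(\theta_\ell)+C$.

For a true normal claim, $S_v=\min_\vartheta W_\vartheta$, where $W_\vartheta$ has drift $D_\ell^-(\vartheta)$. Let $W_*$ be one of these walks with the smallest drift, and let $t_*$ be its first passage time over $b$. Then $\mathbb Et_*\le b/D_\ell^-+C$. Put
$$
\alpha_\vartheta=D^-_\ell(\vartheta)/D_\ell^-\ge1,\qquad Y_\vartheta=W_\vartheta(t_*)-\alpha_\vartheta W_*(t_*).
$$
The variable $Y_\vartheta$ is a stopped walk with zero drift, so $\mathbb EY_\vartheta^2\le Cb$ by Wald's second identity. The deficit of $W_\vartheta$ at time $t_*$ satisfies
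$$
\big(b-W_\vartheta(t_*)\big)^+\le\big(|Y_\vartheta|-(\alpha_\vartheta-1)b\big)^+ .
$$
Its expectation is always at most $C\sqrt b$. If $\alpha_\vartheta>1$, it is at most $\mathbb EY_\vartheta^2/(4(\alpha_\vartheta-1)b)\le C$.

If the largest deficit is $x$, then (7) bounds the expected further time to settlement by
$$
\sum_{n\ge0}\min(1,Ne^{x/2}\beta^n)\le C(1+x).
$$
The expected settlement time is thus at most $b/D_\ell^-+C$ in a tie-free model, and at most $b/D_\ell^-+C\sqrt b$ in general.

By (7), the statistic of any true claim ever falls to $-x$ with probability at most $Ne^{-x}$.

*False claims.* For a false claim, $e^{S_v}$ is bounded above by a nonnegative martingale of mean one. The claim is therefore ever settled with probability at most $e^{-b}=c$. Also, (7) gives $\mathbb P(S_v(n)>-x)\le Ne^{x/2}\beta^n$, so the statistic falls to $-ia$ in expected time at most $Ci$.

*Part (a).* All claims are true, so $\mathbb P(I>i)\le2^JNe^{-ia}\le2^{-i}$.

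Distinct anomalous densities have affinity below one, and only finitely many occur on levels below $J$. With a suitable constant in the sample size $\lceil C\log b\rceil$, the estimate $\hat\theta$ is thus wrong with probability at most $1/b$. Every certificate of height at most $J$ costs at most $Cb$ samples on average, so estimation errors add at most $C$. Summing the settlement times for height $j(\theta)$, and adding any estimation samples, proves (a).

*Part (b).* Condition on the selected certificate, and fix one of its false claims, at a node $v$. A declaration requires this claim to be settled, which has probability at most $c$.

Let $e_{v'}$ be the exit time of $S_{v'}$ from $(-ia,b)$. The number of sampling rounds in the first $i$ calls is at most
$$
e_v+\mathbf 1\{S_v\text{ ever reaches }b\}\sum_{v'\ne v}e_{v'} .
$$
The statistics of different nodes are independent, $\mathbb Ee_v\le Ci$, and $\mathbb Ee_{v'}\le C(i+b)$. The expected number of rounds is therefore at most $Ci+Cc(i+b)\le Ci$. Each round uses at most $2^J$ samples, and estimation uses at most $Cr(c)$. ∎

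**Step 2: Bound the risk of CCS.**

Consider any searcher for $\mathcal G_{1/2}(0,L)$, and fix $(m,\theta)$. If every call is reported to fail, the searcher produces an infinite sequence of actions that is independent of the verifiers' samples.

In the game, this sequence ends at the $I'$th call to $m$, where $\mathbb P(I'>i)=2^{-i}$. By Lemma 5(a), we can couple $I\le I'$, independently of the searcher and of the other verifiers. Algorithm 1 then stops no later in the sequence than the game does.

For $u\ne m$, the number of calls to $u$ in the game is independent of the verifier of $u$. By Lemma 5(b), the error probability is at most $c\,\mathbb E_{m,\theta}\nu$, and the wrong verifiers use at most $Cr(c)\mathbb E_{m,\theta}\nu$ samples on average. Since $\nu\ge1$,
$$
\mathcal R_{m,\theta}\le c\big[\mathbb E_{m,\theta}\sigma+T(\theta)b+Cr(c)\,\mathbb E_{m,\theta}\nu\big]. \tag{12}
$$
For the optimal searcher, Lemma 4(a) gives $\mathbb E\nu\le C$. Inequality (10) with $i=j=0$ gives $\mathbb E\sigma=A_{1/2}(0,L)\le A_L+C$. Averaging (12) proves the upper bound in (3).

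**Step 3: Bound the search cost of an arbitrary policy from below.**

Take a policy with $\mathbb E\tau<\infty$ and error probability $\varepsilon$. Let $\tau_{\rm in}$ count its samples at strict descendants of the level-$J$ ancestor of $m$, and let $\tau_{\rm out}=\tau-\tau_{\rm in}$.

Use the policy to play $\mathcal G_1(J,L)$, as in the proof of (11). If it stops before the game ends, call the level-$J$ ancestor of the declared leaf. That call can fail only if the declaration is wrong. In that case, start the optimal policy for the game afresh. By Lemma 4(b), this takes at most $CL$ actions on average for every $(m,\theta)$. Hence
$$
A_1(J,L)\le\mathbb E\tau_{\rm out}+1+CL\varepsilon .
$$
Since $A_1(0,J)\le2^J$, inequality (10) gives
$$
\mathbb E\tau_{\rm out}\ge A_L-C-CL\varepsilon. \tag{13}
$$

**Step 4: Bound the certification cost from below.**

Regard the level-$J$ ancestor, the parameters on levels $J$ and above, and all outside samples as internal randomness. We obtain a randomized policy for the tree with $J$ levels that uses $\tau_{\rm in}$ samples. By AS3, its error probability under each pair $(m,\theta)$ is at most $\varepsilon'=(2N)^J\varepsilon$.

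We use the following change-of-measure inequality [16, Lemma 1 and the remark after it]. Suppose that two models have mutually absolutely continuous sample laws $P_v,P_v'$ at each node. Suppose also that an event determined at the stopping time has probability at least $1-\varepsilon'$ in the first model and at most $\varepsilon'\le\frac12$ in the second. If $n_v$ is the expected number of samples from $v$ in the first model, then
$$
\sum_vn_vD(P_v\|P'_v)\ge\Lambda:=\log\frac1{2.4\,\varepsilon'} .
$$
In particular, $\varepsilon>0$. We claim that $\sum_vn_v\ge T(\theta)\Lambda$ under every $(m,\theta)$. We may assume $\Lambda>0$.

Let $u_\ell$ be the level-$\ell$ ancestor of $m$, and put
$$
Z_\ell=\sum_{k\le\ell}n_{u_k}D_k^+(\theta_k).
$$
For $\ell<J$, let $\mathcal S_\ell$ be the subtree of the sibling of $u_\ell$. As the second model, move the target to a leaf $m'$ of $\mathcal S_\ell$. On levels $k\le\ell$ choose parameters attaining $D_k^-$, and leave the other parameters unchanged. Writing $|v|$ for the level of $v$, we obtain
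$$
Z_\ell+\sum_{v\in\mathcal S_\ell:\ m'\in v}n_vD^-_{|v|}\ge\Lambda .
$$
Average this over $m'$. A node $v\in\mathcal S_\ell$ contains a fraction $2^{|v|-\ell}$ of the leaves of $\mathcal S_\ell$, and $2^{|v|-\ell}D^-_{|v|}\le1/w_\ell$. Hence $\sum_{v\in\mathcal S_\ell}n_v\ge w_\ell(\Lambda-Z_\ell)^+$.

We finish with the standard threshold rounding for minimum cuts. For $0\le z<\Lambda$, let $j_z$ be the first $\ell<J$ with $Z_\ell>z$, or $J$ if there is none. For $\ell<J$, the set $\{z:j_z=\ell\}$ has length at most $n_{u_\ell}D_\ell^+(\theta_\ell)$. The set $\{z:j_z>\ell\}$ has length $(\Lambda-Z_\ell)^+$. Therefore
$$
\sum_vn_v\ge\int_0^\Lambda\Big[\sum_{\ell<j_z}w_\ell+\frac{\mathbf 1\{j_z<J\}}{D^+_{j_z}(\theta_{j_z})}\Big]dz\ge T(\theta)\Lambda .
$$
This proves the claim. Averaging over the prior gives
$$
\mathbb E\tau_{\rm in}\ge\bar T\log(1/\varepsilon)-C. \tag{14}
$$

**Step 5: Combine the bounds.**

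Choose $c_0$ so that the last term in (13) is at most $\varepsilon/(2c)$ whenever $cL\le c_0$. With $y=\varepsilon/c$, (13) and (14) give
$$
\frac{\mathcal R(\pi)}c\ge A_L+\bar Tb+\Big(\frac y2-\bar T\log y\Big)-C .
$$
The expression in parentheses is bounded below, because $0<\bar T\le1/\Delta$. This proves the lower bound in (3).

In a game with one level, the first action succeeds with probability at most $\frac12$, so the value is at least $\frac32$. By (11), $A_L\ge1+L/2$. By Lemma 4(b), $A_L\le CL$.

For identical levels, (10) and (11) say that $A_L+C$ is subadditive and $A_L-1$ is superadditive. By Fekete's lemma, $A_L/L$ converges to
$$
\gamma=\inf_L\frac{A_L+C}L=\sup_L\frac{A_L-1}L ,
$$
which is (4). ∎

## Appendix C: Proof of Corollary 2

The first inequality follows from (13) and (4). For the second, consider the optimal policy in $\mathcal G_1(0,L)$.

**Step 1: Many samples are taken at fresh nodes.** Call a node *fresh* if none of its strict descendants has been sampled or called. The posterior is uniform on the leaves of a fresh node.

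An action at a node that is not fresh leaves the set of fresh nodes unchanged. An action at a fresh node removes its fresh strict ancestors from that set. Their posterior masses halve from each level to the next one down, so the masses sum to at most $2$. By the end of the game, all $L$ strict ancestors of the target have been removed. If $F$ counts the samples taken at fresh nodes, then
$$
L\le2(\mathbb EF+\mathbb E\nu).
$$

**Step 2: Such samples force unbalanced queries.** An outcome $1$ raises a posterior mass of $\frac12$ to $1-p$. By continuity, there is $\zeta>0$ such that an outcome $1$ raises every mass in $[\frac12-\zeta,\frac12+\zeta]$ to a value $x$ with $x>\frac12+\zeta$ and $x/2<\frac12-\zeta$. Call a node *balanced* if its mass lies in that interval, and let $U$ count the samples at unbalanced nodes.

Suppose a fresh balanced node returns $1$, which has probability at least $p$. Then the node and its ancestors have mass at least $x$. Its strict descendants have mass at most $x/2$, and all other nodes have mass at most $1-x$. No node is balanced, so the next action is a call or an unbalanced sample. Thus
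$$
p(\mathbb EF-\mathbb EU)\le\mathbb EU+\mathbb E\nu .
$$
Together with Step 1 and Lemma 4(a), this gives $\mathbb EU\ge pL/4-C$.

**Step 3: Count the information.** Let $I(x)$ be the mutual information of the channel, in bits, for a Bernoulli$(x)$ input. Put $\delta=I(\frac12)-I(\frac12+\zeta)>0$.

The posterior entropy falls from $L$ to $0$ during the game. Its expected decrease is $I(x)$ for a sample at a node of mass $x$, and at most one bit for a call. Therefore
$$
L\le I(\tfrac12)A_L-\delta\,\mathbb EU+\mathbb E\nu .
$$
Dividing by $L$ and letting $L\to\infty$ gives $\gamma\,(1-h_2(p))\ge1+\delta p/4$. ∎

## Appendix D: Proof of Theorem 2

We analyze Algorithm 2 in the game $\mathcal G_{1/2}(0,L)$ and then apply (12). Fix $(m,\theta)$. Tests of the required size exist by (7). By Lemma 4(b), we can choose $C_1$ so that an optimal block policy needs more than $t_n$ actions with probability at most $1/(20n)$.

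Call a visit *good* if it moves one station closer to $m$ or calls $m$. Otherwise call it *bad*. Given the past, a visit is bad with probability at most $q=1/(10n)$.

**Step 1: Bound the number of calls.** Let $d_t$ be the distance to $m$ in the tree of stations at visit $t$. Put $H_t=2^{d_t}$ while the game continues, and $H_t=0$ afterwards. A call to $m$ ends the game with probability $\frac12$, so
$$
\mathbb E[H_{t+1}\mid\text{past}]\le\Big(\frac{1-q}2+2q\Big)H_t\le\frac23H_t .
$$
In particular, the number of visits has finite expectation.

Consider the wrong leaves whose lowest common station with $m$ is $j$ blocks above $m$. They are at distance $2j$, and they can be reached only after a visit to that station, where $H_t=2^j$. From the first such visit on, the expected sum of the $H_t$ is at most $3\cdot2^j$. These leaves therefore receive at most $3\cdot2^{-j}$ visits on average.

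The target is called twice on average. Summing over $j\ge1$ gives $\mathbb E_{m,\theta}\nu\le5$.

**Step 2: Bound the number of actions.** Let $n_{\rm bad}$ be the number of bad visits. The distance starts at $k$, and a bad visit increases it by at most one. There are thus at most $k+n_{\rm bad}$ good moves, and the expected number of visits is at most $k+2\mathbb En_{\rm bad}+2$. Since $\mathbb En_{\rm bad}$ is at most $q$ times the expected number of visits, we get $\mathbb En_{\rm bad}\le k/n$.

Every visit takes at most $Cn\log n$ actions. Hence $\mathbb E_{m,\theta}\sigma\le CL\log n$, and (12) gives (6).

For (5), divide the visits into three groups.

- The visits that call $m$ cost at most $C\log n$ actions in total on average.
- Consider the first visit to each of the $k$ stations strictly above $m$. Couple it with a fresh run of the optimal block policy, which takes $\sigma'$ actions and $\nu'$ calls. If no test errs, the visit costs at most $\sigma'+C(1+\nu')\log n$. A test errs with probability at most $1/(20n)$. By Lemma 4(a), the cost averaged over the prior is at most the value of the block game plus $C\log n$.
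- There are at most $2n_{\rm bad}$ other visits. They cost at most $Ck\log n$ in total on average.

By (11), the values of the $k$ block games sum to at most $A_L+k-1$. Hence $\mathbb E\sigma\le A_L+Ck\log n$. Since $k\le2L/n\le4A_L/n$, averaging (12) gives (5). ∎
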